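\documentclass[10pt]{elsarticle}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{remark}[theorem]{Remark}
\newdefinition{example}[theorem]{Example}
\newproof{proof}{Proof}

\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\KK}{\mathbb K}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}
\title{On perturbations of the singular two-parameter eigenvalue problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In 1966, Lidskii described how the Jordan structure of a matrix determines the
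splitting of an eigenvalue under a generic perturbation. De Ter\'an, Dopico, and
Moro extended this to square singular pencils. We solve the corresponding problem
for two-parameter eigenvalue problems whose characteristic polynomials are nonzero
but may have a common factor. We show that, after a generic rotation of the
parameters, the finite eigenvalues of the associated pencils of operator
determinants are exactly the coordinates of the finite points that attract
eigenvalues of a generic perturbation. The exponents of convergence to such a point
add up to the geometric multiplicity. The number of attracted eigenvalues is at
least the algebraic multiplicity, and it can be arbitrarily large for a simple
eigenvalue. We give formulas for this number and for all the exponents in terms of
the minors of the two given bivariate pencils.
\end{abstract}
\end{frontmatter}

\section{Introduction}

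Let $A_i,B_i,C_i\in\CC^{n_i\times n_i}$ for $i=1,2$. In the \emph{two-parameter
eigenvalue problem}
\begin{equation}\label{W}
\begin{split}
 W_1(\lambda,\mu)x_1&:=(A_1+\lambda B_1+\mu C_1)x_1=0,\\
 W_2(\lambda,\mu)x_2&:=(A_2+\lambda B_2+\mu C_2)x_2=0
\end{split}\tag{W}
\end{equation}
one looks for the points $(\lambda,\mu)$ at which both equations have nonzero
solutions. These are the common zeros of $p_1=\det W_1$ and $p_2=\det W_2$.
Throughout the paper the pencils $W_1$ and $W_2$ are assumed to be regular, that is,
$p_1,p_2\not\equiv0$. Atkinson \cite{Atkinson} associated to (\ref{W}) the
\emph{operator determinants}
\begin{equation*}
\begin{split}
 \Delta_0&=B_1\otimes C_2-C_1\otimes B_2,\\
 \Delta_1&=C_1\otimes A_2-A_1\otimes C_2,\\
 \Delta_2&=A_1\otimes B_2-B_1\otimes A_2
\end{split}
\end{equation*}
and the generalized eigenvalue problems
\begin{equation}\label{D}
 \Delta_1x=\lambda\Delta_0x,\qquad \Delta_2x=\mu\Delta_0x.\tag{$\Delta$}
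\end{equation}
Problem (\ref{W}) is \emph{nonsingular} if some linear combination of
$\Delta_0,\Delta_1,\Delta_2$ is nonsingular. It then has $n_1n_2$ eigenvalues in the
projective plane $\PP^2$, counted with intersection multiplicities. Otherwise it is
\emph{singular}, and its solutions include a \emph{common curve}, which may be the
line at infinity.

Recall that $\lambda_0$ is an eigenvalue of a possibly singular pencil if its rank at
$\lambda_0$ is smaller than its normal rank. In \cite{MP,KP}, a point
$(\lambda_0,\mu_0)$ is called an \emph{eigenvalue of} (\ref{D}) if $\lambda_0$ and
$\mu_0$ are eigenvalues of the two pencils in (\ref{D}) and there is a \emph{common
regular eigenvector}, i.e., a solution $x$ of (\ref{D}) that lies in the minimal
reducing subspace of neither pencil. Muhi\v{c} and Plestenjak \cite{MP} related
these points to the simple solutions of (\ref{W}). Ko\v{s}ir and Plestenjak
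\cite{KP} proved that, after a generic rotation of the parameters, every isolated
solution of (\ref{W}) in $\CC^2$ is an eigenvalue of (\ref{D}), and that the converse
holds if $p_1$ and $p_2$ are coprime. Their examples show that the pencils in
(\ref{D}) also single out certain points of the common curve. The meaning of these
points for (\ref{W}) was left open.

We ask what becomes of these points when the data in (\ref{W}) are perturbed. A
\emph{direction} is a pair $E=(E_1,E_2)$ of bivariate pencils of the same sizes as
$W_1$ and $W_2$, and $W+\varepsilon E$ denotes the problem with the pencils
$W_i+\varepsilon E_i$. A property holds for \emph{generic} $E$ if it holds outside a
proper algebraic subset of the space of directions. This subset may depend on data
fixed beforehand, such as a point or a line. For generic $E$ and small
$\varepsilon\ne0$ the problem $W+\varepsilon E$ is nonsingular, and its eigenvalues
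have limits in $\PP^2$ as $\varepsilon\to0$. Some of the limits move along the common
curve when we change $E$, while others stay in place.

\begin{definition}\label{def:pers}
For $z\in\PP^2$, let $N(z)$ be the number of eigenvalues of $W+\varepsilon E$ that
converge to $z$ for generic $E$. The point $z$ is \emph{persistent} if $N(z)>0$.
\end{definition}

Which points are persistent, how many eigenvalues do they attract, and how fast do
these converge? We answer all three questions. After a generic rotation, the finite
eigenvalues of $\Delta_1-\lambda\Delta_0$ are exactly the first coordinates of the
persistent points $(\lambda_0,\mu_0)\in\CC^2$. For generic $E$, the $N$ eigenvalues
that converge to such a point lie at distances of exact orders
$|\varepsilon|^{\theta_1},\ldots,|\varepsilon|^{\theta_N}$ from it, where
$0<\theta_k\le1$ and
\begin{equation}\label{eq:sumrule}
 \theta_1+\cdots+\theta_N=g\le m\le N.
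\end{equation}
Here $g$ is the number and $m$ the total size of the Jordan blocks for $\lambda_0$ in
the Kronecker canonical form of $\Delta_1-\lambda\Delta_0$. Our main results are
formulas for $N$ and for all exponents $\theta_k$ that involve only the minors of
$W_1$ and $W_2$. They cover multiple eigenvalues of nonsingular problems as well.

For one parameter the answers are known. By Lidskii's theorem \cite{Lidskii,MBO}, a
Jordan block of size $d$ generically gives $d$ eigenvalues with the exponent $1/d$.
De Ter\'an, Dopico, and Moro \cite{DDM} proved the same for square singular pencils,
see also \cite{LN} for a probabilistic analysis. Their result does not settle our
questions, since the perturbations of (\ref{D}) that come from (\ref{W}) are highly
structured. In fact, the outcome is different. A simple eigenvalue of
$\Delta_1-\lambda\Delta_0$ can attract any number $k$ of eigenvalues, each with the
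exponent $1/k$. In the last example of \cite{KP}, a point that is not an eigenvalue
of (\ref{D}) attracts four eigenvalues.

Condition numbers of simple eigenvalues of nonsingular multiparameter problems are
given in \cite{HP}. Singular two-parameter problems are solved numerically by
rank-completing perturbations in \cite{HMP}, and a particular class of them by a
structured projection in \cite{ZGV}. In algebraic geometry, the limits of the
intersections of perturbed curves $p_i+\varepsilon q_i=0$ are the subject of the
dynamic intersection theory of Severi and Lazarsfeld, see \cite{Laz} and
\cite[Chapter~11]{Fulton}. Definition \ref{def:pers} follows their idea. However, a
generic perturbation of $W_i$ need not give a generic perturbation of $p_i$. Its
first order term ${\rm tr}(\adj(W_i)E_i)$ vanishes wherever $\dim\Ker W_i\ge2$, which
can happen along a whole curve. As a result, the answers are not determined by $p_1$
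and $p_2$.

Section \ref{sec:aux} contains the basic facts on the limits of eigenvalues. In
Section \ref{sec:rel} we relate the persistent points to (\ref{D}) and prove
(\ref{eq:sumrule}). Section \ref{sec:val} introduces valuations of minors, from which
we obtain the formulas for $\theta_k$ and $N$ in Section \ref{sec:exp}. In Section
\ref{sec:ex} we apply them to points on a common curve and show that the relation to
(\ref{D}) fails for three parameters.

\section{Auxiliary results}\label{sec:aux}

For $z=(z_0,z_1,z_2)$ we write $W_i(z)=z_0A_i+z_1B_i+z_2C_i$ and $p_i(z)=\det W_i(z)$,
and we identify $(\lambda,\mu)$ with $(1,\lambda,\mu)$. A nonzero vector
$\ell\in\CC^3$ represents the line $\ell\cdot z:=\ell_0z_0+\ell_1z_1+\ell_2z_2=0$. Let
\[
 \Delta(\ell)=\ell_0\Delta_0+\ell_1\Delta_1+\ell_2\Delta_2,\qquad
 s=\min_\ell\dim\Ker\Delta(\ell).
\]
Thus $\Delta_1-\lambda_0\Delta_0$ belongs to the line $\lambda=\lambda_0$. For the
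line $\ell=u\times v$ through $u$ and $v$ we have
\begin{equation}\label{eq:cross}
 \Delta(\ell)=W_1(u)\otimes W_2(v)-W_1(v)\otimes W_2(u).
\end{equation}
Up to a scalar factor, the matrix that belongs to a line is therefore independent of
the coordinates. We call a line \emph{admissible} if neither $p_1$ nor $p_2$ vanishes
on it identically. All but finitely many lines are admissible. By (\ref{eq:cross}),
Ko\v{s}ir's description of the kernel of an operator determinant gives the following
result, see also \cite[Sections 2 and 3]{KP}.

\begin{theorem}[{\cite[Theorem 4]{Kosir}}]\label{thm:kosir}
If $\ell$ is admissible, then $\dim\Ker\Delta(\ell)=\sum\min(d,e)$. The sum runs over
all pairs of a Jordan block of the restriction of $W_1$ to $\ell$ and a Jordan block
of the restriction of $W_2$ to $\ell$ that belong to the same point, and $d$ and $e$
are their sizes.
\end{theorem}

If $W_1(v)$ and $W_2(v)$ are nonsingular and $G_i=W_i(v)^{-1}W_i(u)$, then
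(\ref{eq:cross}) equals $(W_1(v)\otimes W_2(v))(G_1\otimes I-I\otimes G_2)$. It
follows that
\begin{equation}\label{eq:res}
 \det\Delta(u\times v)=\pm\Res_t\bigl(p_1(u+tv),p_2(u+tv)\bigr),
\end{equation}
where the polynomials have formal degrees $n_1$ and $n_2$. So, up to sign,
$\det\Delta(\ell)$ is the classical $u$-resultant of the forms $p_1(z)$ and $p_2(z)$,
see, e.g., \cite[Chapters 3 and 4]{CLO}. It vanishes identically if the forms have a
common factor. Otherwise it is a nonzero multiple of $\prod_k\ell\cdot z^{(k)}$, where
$z^{(1)},\ldots,z^{(n_1n_2)}$ are their common zeros with multiplicities.

Let $D(\ell,E)$ be the determinant of $\Delta(\ell)$ for the problem $W+E$, and write
\[
 D(\ell,\varepsilon E)=\sum_{k\ge0}\varepsilon^kD_k(\ell,E).
\]
Each $D_k$ is a polynomial in $\ell$ and in the coefficients of $E$.

\begin{lemma}\label{lem:order}
Fix a line $\ell$ and let $r=\dim\Ker\Delta(\ell)$. Then $D_k(\ell,\cdot)\equiv0$ for
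$k<r$. If $\ell$ is admissible, then $D_r(\ell,\cdot)\not\equiv0$.
\end{lemma}

\begin{proof}
In a basis that extends a basis of $\Ker\Delta(\ell)$, the perturbed matrix has $r$
columns divisible by $\varepsilon$. This gives the first claim.

Let $\ell=u\times v$ be admissible, with $v$ chosen so that $W_1(v)$ and $W_2(v)$ are
nonsingular. After equivalence transformations we have $W_i(u+tv)=tI-J_i$, where
$J_i$ is a Jordan matrix. Let $K_i$ have a one in the lower left corner of each block
of $J_i$ and zeros elsewhere. Take $E$ with $E_1(u)=-K_1$, $E_2(u)=-2K_2$, and
$E_1(v)=E_2(v)=0$. The perturbed polynomials in (\ref{eq:res}) are then products of
factors $(t-\alpha)^d-\varepsilon$ and $(t-\beta)^e-2\varepsilon$, respectively, one
for each block. If $\alpha\ne\beta$, the resultant of two such factors has order zero
in $\varepsilon$. If $\alpha=\beta$, each of the $de$ differences of their roots has
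order exactly $1/\max(d,e)$, so the resultant has order $\min(d,e)$. By Theorem
\ref{thm:kosir}, $D(\ell,\varepsilon E)$ has order $r$. \qed
\end{proof}

Hence $D_k\equiv0$ for $k<s$ and $D_s\not\equiv0$. We call a direction $E$
\emph{regularizing} if $D_s(\cdot,E)\not\equiv0$. A generic direction is
regularizing. For a regularizing $E$ the problem $W+\varepsilon E$ is nonsingular for
small $\varepsilon\ne0$. By factoring the $u$-resultant over the field of convergent
Puiseux series in $\varepsilon$ we get
\begin{equation}\label{eq:factor}
 D(\ell,\varepsilon E)=c(\varepsilon)\prod_{k=1}^{n_1n_2}\ell\cdot z^{(k)}(\varepsilon),
\end{equation}
where $z^{(k)}(\varepsilon)$ are the eigenvalues, scaled so that they have nonzero
limits $z^{(k)}(0)\in\CC^3$. These limits are common zeros of $p_1$ and $p_2$. A
comparison of the lowest terms gives
\begin{equation}\label{eq:limit}
 \ord_\varepsilon c=s,\qquad
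 D_s(\ell,E)=c_0\prod_{k=1}^{n_1n_2}\ell\cdot z^{(k)}(0),\quad c_0\ne0.
\end{equation}

\begin{lemma}\label{lem:fixed}
The numbers $N(z)$ are well defined and only finitely many are nonzero. Moreover,
\begin{equation}\label{eq:fixed}
 D_s(\ell,E)=M(\ell,E)\prod_{z\in\PP^2}(\ell\cdot z)^{N(z)},
\end{equation}
where $M$ is a polynomial such that $M(\ell,\cdot)\not\equiv0$ for every admissible
line $\ell$.
\end{lemma}

\begin{proof}
Define $N(z)$ for the moment as the exponent of $\ell\cdot z$ in the polynomial
$D_s$, and define $M$ by (\ref{eq:fixed}). The set $\Sigma_z$ of all $E$ such that
$\ell\cdot z$ divides $M(\cdot,E)$ is algebraic. It is proper, as $\ell\cdot z$ does
not divide $M$. By (\ref{eq:limit}), exactly $N(z)$ eigenvalues converge to $z$ for
each regularizing $E\notin\Sigma_z$. So $N(z)$ is the number from Definition
\ref{def:pers}.

An admissible line $\widehat\ell$ contains finitely many common zeros of $p_1$ and
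$p_2$. Take a regularizing $E$ outside the corresponding sets $\Sigma_z$. Then
$M(\cdot,E)$ is a nonzero multiple of a product of factors $\ell\cdot z^{(k)}(0)$
with $z^{(k)}(0)$ not on $\widehat\ell$, and thus $M(\widehat\ell,E)\ne0$. \qed
\end{proof}

By (\ref{eq:limit}) and (\ref{eq:fixed}), at least $N(z)$ eigenvalues converge to $z$
for every regularizing direction. An isolated common zero of $p_1$ and $p_2$ attracts
as many eigenvalues as its intersection multiplicity for every such direction. Hence
it is persistent, and the limits given by the factor $M$ lie on the common curve.

\section{Relation between the persistent points and (\ref{D})}\label{sec:rel}

We first describe the rank of $\Delta(\ell)$ on all admissible lines.

\begin{theorem}\label{thm:lines}
Let $\ell$ be an admissible line. Then $\dim\Ker\Delta(\ell)>s$ if and only if $\ell$
contains a persistent point. For generic $E$,
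\begin{equation}\label{eq:drop}
 \dim\Ker\Delta(\ell)-s=\sum_{k=1}^{n_1n_2}
 \ord_\varepsilon\bigl(\ell\cdot z^{(k)}(\varepsilon)\bigr).
\end{equation}
A point $z\in\PP^2$ is persistent if and only if $\dim\Ker\Delta(\ell)>s$ for all
lines $\ell$ through $z$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:order}, $\dim\Ker\Delta(\ell)>s$ if and only if
$D_s(\ell,\cdot)\equiv0$. By Lemma \ref{lem:fixed}, this means that $\ell\cdot z=0$
for some persistent $z$. Lemma \ref{lem:order} also shows that
$D(\ell,\varepsilon E)$ has order $\dim\Ker\Delta(\ell)$ for generic $E$, so
(\ref{eq:drop}) follows from (\ref{eq:factor}) and (\ref{eq:limit}).

All but finitely many lines through $z$ are admissible and contain no persistent
point different from $z$. The last claim follows, as $\dim\Ker\Delta(\ell)>s$ is a
closed condition on $\ell$. \qed
\end{proof}

\begin{corollary}\label{cor:Delta}
After a generic rotation of $(\lambda,\mu)$ the following is true.
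\begin{enumerate}
\item[a)] The finite eigenvalues of $\Delta_1-\lambda\Delta_0$ and of
$\Delta_2-\mu\Delta_0$ are exactly the first and the second coordinates,
respectively, of the persistent points in $\CC^2$.
\item[b)] Each eigenvalue of (\ref{D}) is persistent.
\end{enumerate}
\end{corollary}

\begin{proof}
a) After the rotation, all lines $\lambda=\lambda_0$ and $\mu=\mu_0$ are admissible,
and their points at infinity $(0,0,1)$ and $(0,1,0)$ are not persistent. By Theorem
\ref{thm:lines}, both pencils have normal rank $n_1n_2-s$ and have the stated
eigenvalues.

b) The rational map $\kappa:\ell\mapsto\Ker\Delta(\ell)$ from the dual plane to the
Grassmannian of $s$-dimensional subspaces extends continuously to all but finitely
many lines. After the rotation no line $\lambda=\lambda_0$ is among the exceptions.
Suppose that $x$ solves (\ref{D}) at a point $z=(\lambda_0,\mu_0)$ that is not
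persistent. Then $\Delta(\ell)x=0$ for all lines through $z$, and
$\Ker\Delta(\ell)=\kappa(\ell)$ for all but finitely many of them. By continuity,
\[
 x\in\kappa(-\lambda_0,1,0)=\lim_{\lambda\to\lambda_0}\Ker(\Delta_1-\lambda\Delta_0).
\]
The minimal reducing subspace of a pencil contains its kernels at all points that are
not eigenvalues. So it contains $x$, and $x$ is not a regular eigenvector. \qed
\end{proof}

We say that $z=(\lambda_0,\mu_0)$ is in \emph{general position} if the projective
line $\lambda=\lambda_0$ is admissible and contains no persistent point different
from $z$. A generic rotation puts all persistent points in $\CC^2$ in general
position. We denote the eigenvalues that converge to $z$ by
$(\lambda_k(\varepsilon),\mu_k(\varepsilon))$ and call
\[
 \theta_k=\ord_\varepsilon(\lambda_k(\varepsilon)-\lambda_0),\qquad k=1,\ldots,N(z),
\]
the \emph{exponents} at $z$.

\begin{theorem}\label{thm:sum}
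Let $z=(\lambda_0,\mu_0)$ be a persistent point in general position and let
$N=N(z)$. Let $g$ be the number and $m$ the total size of the Jordan blocks of
$\Delta_1-\lambda\Delta_0$ for $\lambda_0$. Then $g\le m\le N$, and for generic $E$:
\begin{enumerate}
\item[a)] $\theta_1+\cdots+\theta_N=g$, and $0<\theta_k\le1$ for all $k$.
\item[b)] If the line $\lambda=\lambda_0$ minimizes $\dim\Ker\Delta(\ell)$ among the
lines through $z$, as it does after a generic rotation, then the distance from
$(\lambda_k(\varepsilon),\mu_k(\varepsilon))$ to $z$ is of exact order
$|\varepsilon|^{\theta_k}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\ell(\lambda)=(-\lambda,1,0)$. As $(0,0,1)$ is not persistent, the normal rank
of $\Delta_1-\lambda\Delta_0$ is $n_1n_2-s$ by Theorem \ref{thm:lines}. Hence
$\dim\Ker\Delta(\ell(\lambda_0))=s+g$. For generic $E$ we have
$M(\ell(\lambda_0),E)\ne0$, so the limits on the line $\lambda=\lambda_0$ are exactly
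$N$ copies of $z$.

To prove $m\le N$ we use an argument from the one-parameter theory, cf.\ \cite{DDM}.
The expansion of the determinant of a sum shows that $D_s(\ell(\lambda),E)$ is a
combination, with polynomial coefficients, of the minors of order $n_1n_2-s$ of
$\Delta_1-\lambda\Delta_0$. These minors are divisible by $(\lambda-\lambda_0)^m$. By
(\ref{eq:fixed}), $D_s(\ell(\lambda),E)$ has a zero of order exactly $N$ at
$\lambda_0$.

a) The equality is (\ref{eq:drop}). Next, $D(\ell(\lambda_0+t\varepsilon),\varepsilon E)$
is the determinant of a matrix polynomial in $\varepsilon$ whose kernel at
$\varepsilon=0$ has dimension $s+g$. Its order is thus at least $s+g$. By
(\ref{eq:factor}), for generic $t\in\CC$ this order is $s+\sum_k\min(1,\theta_k)$.
Since $\sum_k\theta_k=g$, no exponent exceeds one.

b) Let the $k$th distance be of exact order $|\varepsilon|^{\tau_k}$, so that
$\tau_k\le\theta_k$. For all but finitely many lines $\ell$ through $z$, the order of
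$D(\ell,\varepsilon E)$ is $s+\sum_k\tau_k$. By Lemma \ref{lem:order} and the
assumption, it is at least $s+g$. Therefore $\tau_k=\theta_k$ for all $k$. \qed
\end{proof}

\section{Valuations of minors}\label{sec:val}

In this and the next section we shift the point under study to $(0,0)$ and assume
only that the line $\lambda=0$ is admissible. A projective substitution brings any
point of $\PP^2$ to this form.

Let $\KK$ be the algebraically closed field of formal Puiseux series in $\lambda$,
and let $\ord$ denote the order in $\lambda$. We call $\varphi\in\KK$ \emph{small} if
$\ord\varphi>0$, which includes $\varphi=0$. For a small $\varphi$, a real $\rho>0$,
and $q\in\KK[\mu]$ we set
\[
 \nu_{\varphi,\rho}(q)=\min_j(\ord c_j+j\rho),\qquad\text{where}\quad
 q=\sum_jc_j(\mu-\varphi)^j.
\]
This defines a valuation of $\KK(\mu)$. Such valuations are points of the Berkovich
line, and the integral in Definition \ref{def:Psi} is an instance of the usual energy
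pairing on a tree, see \cite{BR,FJ}. We need only the following elementary facts. By
factoring a nonzero $q$ into linear factors we get
\begin{equation}\label{eq:roots}
 \nu_{\varphi,\rho}(q)=\gamma(q)+\sum_\psi\min\bigl(\rho,\ord(\psi-\varphi)\bigr),
\end{equation}
where $\psi$ runs over the small roots of $q$ with multiplicities and $\gamma(q)$ is
the least order of a coefficient of $q$. So $\nu_{\varphi,\rho}(q)$ is a
nondecreasing concave function of $\rho$ with finitely many linear pieces. Its left
derivative is the number of roots with $\ord(\psi-\varphi)\ge\rho$. From now on a
prime denotes the left derivative in $\rho$.

Let $\delta_k(\varphi,\rho)$ be the least value of $\nu_{\varphi,\rho}$ on the
$k\times k$ minors of $W_1(\lambda,\mu)$, with $\delta_0=0$, and put
\[
 a_k(\varphi,\rho)=\delta_k(\varphi,\rho)-\delta_{k-1}(\varphi,\rho),\qquad
 k=1,\ldots,n_1.
\]
These are the values of the diagonal entries in the Smith form of $W_1$ over the
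valuation ring of $\nu_{\varphi,\rho}$, so $0\le a_1\le\cdots\le a_{n_1}$. We define
$b_1,\ldots,b_{n_2}$ in the same way from $W_2$. For a rational $w>0$ let
\[
 F_1(\varphi,\rho)=\sum_{i=1}^{n_1}\min(a_i(\varphi,\rho),w),\qquad
 F_2(\varphi,\rho)=\sum_{j=1}^{n_2}\min(b_j(\varphi,\rho),w).
\]
Since the $a_i$ are ordered,
\begin{equation}\label{eq:Fmin}
 F_1(\varphi,\rho)=\min_{0\le k\le n_1}\bigl(\delta_k(\varphi,\rho)+(n_1-k)w\bigr).
\end{equation}
Thus $F_1$ is a bounded, nondecreasing, concave function of $\rho$ with finitely many
linear pieces. In particular, it is constant for large $\rho$. The same holds for
$F_2$.

\begin{lemma}\label{lem:nocancel}
Let $\varphi$ be small, $w>0$ rational, and $i\in\{1,2\}$. For generic $E_i$,
\[
 \nu_{\varphi,\rho}\bigl(\det(W_i+\lambda^wE_i)\bigr)=F_i(\varphi,\rho)
 \qquad\text{for all }\rho>0.
\]
\end{lemma}

\begin{proof}
We expand
\[
 \det(W_i+\lambda^wE_i)=\sum_{|I|=|J|}\pm\lambda^{(n_i-|I|)w}
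 \det W_i[I,J]\,\det E_i[I^c,J^c].
\]
By (\ref{eq:Fmin}), the value of this sum is at least $F_i(\varphi,\rho)$ for all
$E_i$ and $\rho$.

Fix $\rho$ and give the monomial $\lambda^r(\mu-\varphi)^j$ the weight $r+j\rho$. As
$\lambda$ and $\mu$ have positive values, a minor of $E_i(\lambda,\mu)$ differs from
the same minor of $E_i(0,0)$ by terms of positive weight. By (\ref{eq:Fmin}), some
monomial of weight $F_i(\varphi,\rho)$ occurs in one of the expressions
$\lambda^{(n_i-|I|)w}\det W_i[I,J]$, and none of smaller weight occurs in any of
them. The coefficient of this monomial in the sum is therefore a nontrivial linear
combination of the minors of $E_i(0,0)$. The minors of all orders of a matrix of
indeterminates, including the empty minor $1$, are linearly independent. So equality
holds at this $\rho$ for generic $E_i$.

Now impose equality at one interior point of each linear piece of
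$F_i(\varphi,\cdot)$. On each piece the difference of the two sides is concave and
nonnegative, and it vanishes at an interior point. Hence it is zero. \qed
\end{proof}

Let $\cZ$ be the finite set of all small roots of the nonzero minors of $W_1$ and
$W_2$, viewed as polynomials in $\mu$. For $\rho>0$, the relation
$\ord(\varphi-\psi)\ge\rho$ is an equivalence relation on $\cZ$. Let $\cZ_\rho$
contain one element from each class. If $\varphi$ and $\psi$ are equivalent, then
$\nu_{\varphi,r}=\nu_{\psi,r}$ for all $r\le\rho$, so the choice of the
representatives does not affect the following definition.

\begin{definition}\label{def:Psi}
For a rational $w>0$ we set
\[
 \Psi(w)=\int_0^\infty\sum_{\varphi\in\cZ_\rho}
 F_1'(\varphi,\rho)\,F_2'(\varphi,\rho)\,d\rho.
\]
\end{definition}

The integrand is a step function with bounded support, so the integral is a finite
sum.

\section{The exponents and the number of attracted eigenvalues}\label{sec:exp}

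We can now give the counterpart of Lidskii's exponents for two parameters.

\begin{theorem}\label{thm:exp}
Let the line $\lambda=0$ be admissible and let $N=N(0,0)$. There is an integer
$\sigma\ge0$ such that, for generic $E$, the exponents at $(0,0)$ satisfy
\begin{equation}\label{eq:main}
 \Psi(w)=\sigma w+\sum_{k=1}^N\min(1,w\theta_k)\qquad\text{for all rational }w>0.
\end{equation}
Hence $\theta$ is an exponent of multiplicity $r$ if and only if the slope of $\Psi$
drops by $r\theta$ at $w=1/\theta$.
\end{theorem}

\begin{proof}
We compute the order of a local resultant along $\varepsilon=\lambda^w$ in two ways.

Let $P_i=\det(W_i+\varepsilon E_i)$. Modulo $\lambda$ and $\varepsilon$ this is the
nonzero polynomial $p_i(0,\mu)$, which does not depend on $E$. By Hensel's lemma,
$P_i=U_iQ_i$ in $\CC[E][[\lambda,\varepsilon]][\mu]$, where $Q_i$ is monic in $\mu$
and reduces to a power of $\mu$, and $U_i$ is a nonzero constant at
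$\lambda=\mu=\varepsilon=0$. For a fixed $E$ this is the convergent Weierstrass
factorization of $P_i$. Let
\[
 R(\lambda,\varepsilon)=\Res_\mu(Q_1,Q_2)=\sum_{j,k}r_{jk}(E)\lambda^j\varepsilon^k,
 \qquad H(w)=\min\{j+kw:\ r_{jk}\not\equiv0\}.
\]
Here $r_{jk}$ is a homogeneous polynomial of degree $k$, because $P_i$ depends on
$\varepsilon$ and $E$ only through $\varepsilon E$.

Let $E$ be regularizing. For small $\varepsilon\ne0$, the zeros of
$R(\cdot,\varepsilon)$ near $0$ are, with multiplicities, the first coordinates of the
common zeros of $P_1$ and $P_2$ near $(0,0)$. In particular, $R\not\equiv0$. If we
remove from $R$ the highest possible power $\varepsilon^\sigma$ and apply the
preparation theorem in $\lambda$, we get
\[
 R(\lambda,\varepsilon)=\varepsilon^\sigma\,U(\lambda,\varepsilon)
 \prod_k(\lambda-\lambda_k(\varepsilon)),\qquad U(0,0)\ne0,
\]
with one factor for each eigenvalue that converges to $(0,0)$. Give $\lambda$ the
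weight $1$ and $\varepsilon$ the weight $w$. The least weight of a term on the right
is $\sigma w+\sum_k\min(1,w\theta_k)$. The set $\{(j,k):r_{jk}\not\equiv0\}$ has
finitely many minimal elements in the componentwise order, and a generic $E$ is not a
zero of the corresponding $r_{jk}$. Hence, for generic $E$,
\[
 H(w)=\sigma w+\sum_{k=1}^N\min(1,w\theta_k)\qquad\text{for all }w>0.
\]
The exponents are finite by (\ref{eq:drop}), and $\sigma$ is the final slope of $H$.

It remains to show that $H(w)=\Psi(w)$ for a fixed rational $w>0$. The terms of $R$
of weight $H(w)$ have different degrees in $E$. Therefore
$\ord R(\lambda,\lambda^w)=H(w)$ for all $E$ in a nonempty Zariski open set $\Omega$.
Put $\widehat P_i=\det(W_i+\lambda^wE_i)\in\KK[\mu]$. We choose $E\in\Omega$ in two
steps. First we take $E_2$ in the projection of $\Omega$ so that Lemma
\ref{lem:nocancel} holds for $i=2$ and all $\varphi\in\cZ$. Then we take $E_1$ with
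$(E_1,E_2)\in\Omega$ so that it holds for $i=1$ and all small roots $\psi$ of
$\widehat P_2$.

The roots of $Q_i$ at $\varepsilon=\lambda^w$ are exactly the small roots of
$\widehat P_i$, and $\gamma(\widehat P_i)=0$. Let $\chi$ and $\psi$ run over the
small roots of $\widehat P_1$ and $\widehat P_2$, respectively, with multiplicities.
By (\ref{eq:roots}) and the choice of $E_1$, the function
$F_1(\psi,\rho)=\nu_{\psi,\rho}(\widehat P_1)$ tends to $0$ as $\rho\to0$ and to
$\sum_\chi\ord(\chi-\psi)$ as $\rho\to\infty$. Thus
\begin{equation}\label{eq:Hint}
 H(w)=\sum_\psi\sum_\chi\ord(\chi-\psi)=\int_0^\infty\sum_\psi F_1'(\psi,\rho)\,d\rho.
\end{equation}

Fix $\rho$ and $\psi$. If $\ord(\psi-\varphi)<\rho$ for all $\varphi\in\cZ$, then by
(\ref{eq:roots}) the values $\nu_{\psi,r}$ of all nonzero minors of $W_1$ are constant
for $r$ near $\rho$, so $F_1'(\psi,\rho)=0$. Otherwise $\ord(\psi-\varphi)\ge\rho$ for
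exactly one $\varphi\in\cZ_\rho$, and $F_1'(\psi,\rho)=F_1'(\varphi,\rho)$. The number
of roots $\psi$ that belong in this way to a given $\varphi$ is the left derivative of
$\nu_{\varphi,\rho}(\widehat P_2)$, which equals $F_2'(\varphi,\rho)$ by the choice of
$E_2$. So (\ref{eq:Hint}) is equal to $\Psi(w)$. \qed
\end{proof}

To count the eigenvalues we need only large $w$, and then the integral can be
evaluated. For $\varphi\in\cZ$ and large $\rho$ we have
\[
 a_i(\varphi,\rho)=d_i\rho+u_i,\qquad b_j(\varphi,\rho)=e_j\rho+v_j,
\]
with coefficients that depend on $\varphi$. They can be read off as follows. Assign
the pair $(d,\ord c)$ to a nonzero minor whose lowest term in $\mu-\varphi$ is
$c\,(\mu-\varphi)^d$. Then $(d_1+\cdots+d_k,\,u_1+\cdots+u_k)$ is the
lexicographically least pair of a $k\times k$ minor of $W_1$, and likewise for $W_2$.
The nonzero $d_i$ and $e_j$ are the sizes of the Jordan blocks along the branch
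$\mu=\varphi(\lambda)$, while $u_i$ and $v_j$ measure how this structure degenerates
at $\lambda=0$.

\begin{theorem}\label{thm:count}
If the line $\lambda=0$ is admissible, then
\begin{equation}\label{eq:count}
 N(0,0)=\sum_\varphi\ \sum_{(d_i,u_i)<(e_j,v_j)}(e_ju_i-d_iv_j).
\end{equation}
Here $\varphi$ runs over the distinct small roots of $p_2$, and the inner sum is over
all $i$ and $j$ for which the inequality holds in the lexicographic order.
\end{theorem}

\begin{proof}
Take $\rho_0$ so large that, for $\rho\ge\rho_0$, we have $\cZ_\rho=\cZ$ and all
$a_i$ and $b_j$ are affine in $\rho$. Let $w$ exceed all values of $a_i$ and $b_j$
for $\varphi\in\cZ$ and $\rho\le\rho_0$. Then
$F_i(\varphi,\rho)=\nu_{\varphi,\rho}(p_i)$ for $\rho\le\rho_0$, and the integrand in
$\Psi(w)$ counts the pairs of a small root $\chi$ of $p_1$ and a small root $\psi$ of
$p_2$ with $\ord(\chi-\psi)\ge\rho$. We have $\gamma(p_1)=0$, and $\varphi$ is a root
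of $p_2$ of multiplicity $\sum_je_j$. By (\ref{eq:roots}), the integral over
$(0,\rho_0]$ is
\[
 \sum_\psi\nu_{\psi,\rho_0}(p_1)=\sum_{\varphi\in\cZ}\sum_{i,j}e_j(d_i\rho_0+u_i).
\]
On $[\rho_0,\infty)$, a triple $(\varphi,i,j)$ contributes zero if $d_ie_j=0$, and
otherwise
\[
 d_ie_j\left(\min\Bigl(\frac{w-u_i}{d_i},\frac{w-v_j}{e_j}\Bigr)-\rho_0\right).
\]
The total contribution of the triple is thus $e_ju_i$ if $d_ie_j=0$, and otherwise
\[
 \min(e_jw,\ d_iw+e_ju_i-d_iv_j).
\]
In both cases, for large $w$ it equals $e_jw$ if $(d_i,u_i)\ge(e_j,v_j)$, and
$d_iw+e_ju_i-d_iv_j$ if $(d_i,u_i)<(e_j,v_j)$. On the other hand,
$\Psi(w)=\sigma w+N(0,0)$ for large $w$ by Theorem \ref{thm:exp}. We compare the
constant terms. If $\varphi$ is not a root of $p_2$, then all $e_j$ are zero and
$\varphi$ contributes nothing. \qed
\end{proof}

\section{Points on a common curve}\label{sec:ex}

Formula (\ref{eq:count}) simplifies when each common factor is simple in both
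characteristic polynomials. We write $I(q_1,q_2)$ for the intersection multiplicity
at $(0,0)$. The order of a matrix over $\KK$ is the least order of its entries.

\begin{corollary}\label{cor:simple}
Let $p_1=fq_1$ and $p_2=fq_2$ in $\CC[\lambda,\mu]$, where $f$ is square-free and
$f,q_1,q_2$ are pairwise coprime. Put $T_1=q_2\adj W_1$ and $T_2=q_1\adj W_2$. If the
line $\lambda=0$ is admissible, then
\[
 N(0,0)=I(q_1,q_2)+\sum_\varphi
 \min\bigl(\ord T_1(\lambda,\varphi),\ \ord T_2(\lambda,\varphi)\bigr),
\]
where $\varphi$ runs over the small roots of $f$. In particular, a point
$z\in\CC^2$ with $f(z)=0$ is persistent if and only if $T_1(z)=0$ and $T_2(z)=0$.
\end{corollary}

\begin{proof}
At a small root $\varphi$ of $q_2$ all $d_i$ are zero and
$\sum_iu_i=\ord p_1(\lambda,\varphi)$. Together these roots contribute
$I(p_1,q_2)=I(f,q_2)+I(q_1,q_2)$ to (\ref{eq:count}).

At a small root $\varphi$ of $f$ we have $d_{n_1}=e_{n_2}=1$, and all other $d_i$ and
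$e_j$ are zero. Let $h$, $t_i$, and $k_i$ be the orders of $\partial f/\partial\mu$,
$q_i$, and $\adj W_i$ at $\mu=\varphi$. Then $u_1+\cdots+u_{n_1-1}=k_1$,
$u_{n_1}=h+t_1-k_1$, and $v_{n_2}=h+t_2-k_2$. So $\varphi$ contributes
\[
 k_1+\min(0,u_{n_1}-v_{n_2})=\min(k_1+t_2,\ k_2+t_1)-t_2.
\]
The numbers $t_2$ add up to $I(f,q_2)$, and the formula follows. For the last claim
we shift $z$ to the origin, rotate, and note that $I(q_1,q_2)>0$ implies $T_1(z)=0$
and $T_2(z)=0$. \qed
\end{proof}

The next three examples treat the five problems from \cite[Section 5]{KP}. We write
$y=\lambda+\mu$.

\begin{example}
Let $c\in\{0,1\}$ and
\[
 W_1=\begin{bmatrix}y&c\\0&\lambda-\mu\end{bmatrix},\qquad
 W_2=\begin{bmatrix}y-2&0\\0&\lambda-\mu\end{bmatrix}.
\]
We apply Corollary \ref{cor:simple} with $f=\lambda-\mu$, $q_1=y$, and $q_2=y-2$. At
$\varphi=\lambda$ we get $\ord T_2=1$ and $\ord T_1=1-c$. So the origin attracts one
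eigenvalue for $c=0$ and none for $c=1$, although $p_1$ and $p_2$ do not depend on
$c$.
\end{example}

If $\cZ=\{\varphi\}$ and $F_2(\varphi,\rho)=r\min(e\rho,w)$, then Definition
\ref{def:Psi} gives
\begin{equation}\label{eq:short}
 \Psi(w)=re\,F_1(\varphi,w/e).
\end{equation}
Below we list only those $a_i$ and $b_j$ that are not identically zero.

\begin{example}
Let $c\in\{0,1\}$ and
\[
 W_1=\begin{bmatrix}y&\lambda\\0&y\end{bmatrix},\qquad
 W_2=\begin{bmatrix}y&c\\0&y\end{bmatrix}.
\]
Here $\cZ=\{-\lambda\}$, and the $a_i$ are $\min(\rho,1)$ and $2\rho-\min(\rho,1)$.
For $c=0$ the $b_j$ are $\rho,\rho$, so $\Psi(w)=2w+2\min(1,w)$. Two eigenvalues
converge to the origin, both with the exponent $1$. For $c=1$ the only $b_j$ is
$2\rho$, so $\Psi(w)=2w$. The origin is then not persistent, even though the rank of
$W_1$ is smaller there than at the nearby points of the common curve.
\end{example}

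\begin{example}\label{ex:last}
The last problem in \cite{KP} is
\[
 W_1=\begin{bmatrix}y&1&\lambda&0\\0&y&0&0\\0&0&y&1\\0&0&0&y\end{bmatrix},\qquad
 W_2=\begin{bmatrix}y&1&0&0\\0&y&0&0\\0&0&y&1\\0&0&0&y\end{bmatrix}.
\]
It is shown there that $0$ is an eigenvalue of both pencils in (\ref{D}) with
$g=m=2$, but that $(0,0)$ has no common regular eigenvector. We have
$\cZ=\{-\lambda\}$. The pencil $W_1$ has a $2\times2$ minor equal to $1$, and its
$3\times3$ minors generate the ideal $(y^2,\lambda y)$. So the $a_i$ are
$\rho+\min(\rho,1)$ and $3\rho-\min(\rho,1)$, while the $b_j$ are $2\rho,2\rho$. By
(\ref{eq:short}),
\[
 \Psi(w)=6w+4\min(1,w/2).
\]
Four eigenvalues converge to $(0,0)$, each with the exponent $1/2$. Thus $N>m$, and
the converse of Corollary \ref{cor:Delta}\,b) fails. Indeed, the common kernel of the
matrices $\Delta(\ell)$ for the lines through the origin is not changed by a
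rotation. It has dimension $s=6$ by \cite{KP}. All lines through $(0,0,1)$ other than
$\lambda=0$ meet the common line $y=0$ away from the origin. By (\ref{eq:cross}), for
$u$ on $y=0$ the kernel of $\Delta(u\times v)$ contains the vectors
$e_1\otimes e_1$, $e_1\otimes e_3$, and a direct description after a rotation is as
follows. Up to scaling, the rotated first pencil is (\ref{eq:cross}) with
$u=(1,t,-t)$ and $v=(0,\beta,1-\beta)$, where $t$ is its parameter. If we multiply it
from the left by $W_1(v)^{-1}\otimes I$, we get
$(W_1(u)-\beta e_1e_4^T)\otimes I-I\otimes W_2(u)$. For $t\ne0$ its kernel is spanned
by
\[
 e_1\otimes e_j,\quad e_1\otimes e_{j+1}+e_2\otimes e_j,\quad
 t\,e_1\otimes e_{j+1}+e_3\otimes e_j,\qquad j=1,3,
\]
where $e_j$ denotes a standard basis vector. The limit of this space as $t\to0$ is
the common kernel found in \cite{KP}, so a rotation does not create a common regular
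eigenvector.
\end{example}

The following example shows that $N$ cannot be bounded in terms of $m$. Let $S_k$ be
the nilpotent upper Jordan block of size $k$.

\begin{example}\label{ex:simple}
For $k\ge1$ we take
\[
 W_1=\begin{bmatrix}\mu&\lambda e_1^T\\0&\mu I+S_k\end{bmatrix},\qquad
 W_2=\mu I+S_k.
\]
The origin is the only solution on the line $\lambda=0$, so it is in general
position. Identify the second tensor factor with $\CC[t]/(t^k)$, with $S_k$ acting as
$t$. Then $\Delta_1-\lambda\Delta_0$ becomes the matrix $tI-W_1(\lambda,0)$ over the
ring $\CC[\lambda,t]/(t^k)$. Elimination with its $k-1$ entries $-1$ as pivots leaves
$\left[\begin{smallmatrix}t&-\lambda\\0&0\end{smallmatrix}\right]$. The cokernel, as a
$\CC[\lambda]$-module, is thus $\CC[\lambda]/(\lambda)\oplus\CC[\lambda]^k$. So $0$ is
a simple eigenvalue of $\Delta_1-\lambda\Delta_0$, i.e., $g=m=1$.

On the other hand, $\cZ=\{0\}$, the $a_i$ are $\min(\rho,1)$ and
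$(k+1)\rho-\min(\rho,1)$, and the only $b_j$ is $k\rho$. By (\ref{eq:short}),
\[
 \Psi(w)=kw+k\min(1,w/k).
\]
A generic perturbation of (\ref{W}) gives $k$ eigenvalues with the exponent $1/k$. In
contrast, a generic unstructured perturbation of $\Delta_1-\lambda\Delta_0$ moves the
simple eigenvalue $0$ by $O(\varepsilon)$, see \cite{DDM}.
\end{example}

\begin{example}
Let $W_2=\mu I+S_k$, and let $W_1$ be upper bidiagonal, with ones on the
superdiagonal and with $\alpha$ diagonal entries $\mu$ and $\beta\ge1$ diagonal
entries $y$. Then $\cZ=\{0,-\lambda\}$ and $F_i=\min(\nu_{\varphi,\rho}(p_i),w)$. As
$F_2'(-\lambda,\rho)=0$ for $\rho>1$, we get
\[
 \Psi(w)=kF_1(0,w/k)=\min\bigl(kw,\ \alpha w+\beta\min(w,k)\bigr).
\]
If $\alpha=0$ and $\beta\le k$, the problem is nonsingular and all $\beta k$
exponents are $1/k$. Here $\Delta_0=I$, and $\Delta_1=I\otimes S_k-S_\beta\otimes I$
has a Jordan block of size $\beta+k-1$. If $\alpha=1$ and $\beta=k=3$, then
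$\Psi(w)=w+9\min(1,2w/9)$, and we get nine exponents $2/9$. So, unlike in Lidskii's
theorem, the generic exponents need not be reciprocals of integers.
\end{example}

Finally, we show that the characterization in Theorem \ref{thm:lines} does not extend
to three parameters.

\begin{example}\label{ex:three}
Consider the three-parameter problem
\[
 W_1=\begin{bmatrix}\lambda_1&1\\0&\lambda_2\end{bmatrix},\qquad
 W_2=\begin{bmatrix}\lambda_2&1\\0&\lambda_3\end{bmatrix},\qquad
 W_3=\begin{bmatrix}\lambda_3&1\\0&\lambda_1\end{bmatrix}.
\]
Now $\Delta(\ell)$ is the $4\times4$ determinant, expanded with Kronecker products,
whose first row is $(\ell_0,\ldots,\ell_3)$ and whose other rows hold the coefficients
of $W_1,W_2,W_3$, see \cite{Atkinson}. Up to the signs of the entries and
permutations of the rows and of the columns, it equals
\[
 [\,\ell_0\ \ell_1\ \ell_2\ \ell_3\,]\oplus\diag(\ell_1,\ell_2,\ell_3)\oplus
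 [\,\ell_0\ \ell_1\ \ell_2\ \ell_3\,]^T.
\]
It has its maximal rank $5$ whenever $\ell_1\ell_2\ell_3\ne0$, so the rank does not
drop on a generic plane through the origin. Still, the origin is persistent. Let
$c_i$ be the $(2,1)$ entry of the constant term of $E_i$. If we substitute
$\lambda_i=\varepsilon^{1/2}t_i$ and divide by $\varepsilon$, the perturbed
characteristic equations tend to $t_1t_2=c_1$, $t_2t_3=c_2$, and $t_3t_1=c_3$. For
$c_1c_2c_3\ne0$ this system has two simple solutions. By the implicit function
theorem, they give two eigenvalues that converge to the origin.
\end{example}

\section{Conclusion}

For a two-parameter eigenvalue problem with regular pencils $W_1$ and $W_2$ we
determined the points that persist under a generic perturbation, the number of
eigenvalues that each of them attracts, and the exponents of convergence. The notion
of a persistent point refers to (\ref{W}) alone and includes all isolated solutions.
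After a generic rotation, the persistent points account for all finite eigenvalues of
the two pencils in (\ref{D}). They therefore give a natural extension of the
eigenvalues of (\ref{W}) to the common curve. By Example \ref{ex:last}, this notion
is wider than the one based on common regular eigenvectors.

Our results say nothing about directions that are not regularizing, or about problems
in which $W_1$ or $W_2$ is singular. We also do not know whether a point on a common
curve can survive all small perturbations. For three or more parameters, Example
\ref{ex:three} shows that a description of the persistent points cannot rest on the
rank drops of the operator determinants alone.

\end{document}
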